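# Cube-Root Regret for Multi-Task Gaussian Process Bandits Under Regime Shifts

Claude

*Autonomous unpublished manuscript*

## Abstract

Cartea, Drissi and Palmari (2025) model the execution of child orders as a contextual bandit whose reward function is redrawn from a multi-task Gaussian process at each regime shift. Assuming detectable shifts and bounded rewards, they bound the regret over $T$ rounds and $\ell$ regimes by $\tilde O(\sqrt{\ell T\gamma_T})$, where $\gamma_T$ is the information gain. For nondegenerate priors, we remove both assumptions and improve the rate. For any fixed context sequence and any unknown regime lengths $n_1,\dots,n_\ell$, our algorithm has expected regret $\tilde O(\sum_j\gamma_{n_j}^{2/3}n_j^{1/3})$. With a second tuning, this bound holds with high probability after adding one term $\tilde O(\sqrt{T\gamma_T})$, which does not grow with $\ell$. Lower bounds show that every term is needed, up to logarithms, and that square-root regret is unavoidable if contexts react to past rewards.

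**Keywords:** Gaussian processes, contextual bandits, regime switching, Bayesian regret, likelihood ratio tests

## 1 Introduction

A broker who works a large order must decide, slice by slice, how to time and place each child order. Cartea, Drissi and Palmari (2025), CDP below, treat these decisions as a contextual bandit. The reward function is sampled from a multi-task Gaussian process (MTGP), and a regime shift replaces it with a new sample. Their algorithm restarts when a likelihood ratio (LR) test signals a shift. Their main result, Theorem 4, is the high-probability regret bound
$$R(T)\le\sqrt{C_1\,\ell\,T\,\beta_T\,\gamma_T}+2\ell+2B(\ell-1)L_{\rm det}(T).\tag{1}$$
Here $\beta_T$ is logarithmic, $B$ is an assumed bound on the rewards, and the delay $L_{\rm det}$ rests on an assumed lower bound for the drift of the LR statistic after every shift.

This paper shows that the square-root rate is not the right one for this model. We give an algorithm, MTGP with Sentinel and Probes (MTGP-SP), that knows nothing about the number, timing or size of the shifts. Under two tunings of one parameter, it achieves respectively
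$$\mathbb E R(T)=\tilde O\big((\ell\gamma_{\lceil T/\ell\rceil})^{2/3}T^{1/3}\big)$$
and, with high probability,
$$R(T)=\tilde O\big((\ell\gamma_{\lceil T/\ell\rceil})^{2/3}T^{1/3}+\sqrt{T\gamma_T}\big).$$
The notation $\tilde O$ hides logarithmic factors. For the squared exponential kernel and $\ell=\sqrt T$, the order of (1) is $T^{3/4}$ and ours is $T^{2/3}$. For the same kernel and $\ell\le T^{1/4}$, the high-probability bound has the same order as in a market with no shifts.

The improvement has three sources. First, a Gaussian prior rarely makes two actions nearly tied at a given context, which lowers the cost of learning. Second, a new sample rarely resembles the old predictions, so most shifts show up in the rewards of the actions already being played. With arbitrary contexts, however, a shift is hard to tell apart from a visit to unfamiliar contexts, and restarting at every such visit would cost extra powers of $\gamma_T$.

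The third ingredient resolves this difficulty. We run the LR test in the opposite direction to CDP, to dismiss suspected shifts. We prove that a learner started on a false suspicion is retired before it repeats much earlier learning. This holds for every kernel and every context sequence.

**Literature review** The information gain analysis of GP bandits is due to Srinivas et al. (2010) and, with contexts, Krause and Ong (2011). Auer et al. (2019), Chen et al. (2019) and Wei and Luo (2021) use learners at many time scales to adapt to an unknown number of shifts, and our probes follow that idea. For kernel bandits, Hong et al. (2023) obtain regret $\tilde O(\sqrt{\ell T\gamma_T})$, and Gerogiannis et al. (2026) reach this order with a black-box detector when shifts are detectable. For worst-case reward functions, $\sqrt{\ell T}$ is a lower bound (Cai and Scarlett, 2025), so a faster rate must use the prior.

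Among Bayesian treatments, Mellor and Shapiro (2013) combine Thompson sampling with change point inference but give no regret bound. Bogunovic et al. (2016) study gradual drift, and Min and Russo (2023) obtain square-root bounds under switching. Mukherjee and Maillard (2019) and Komiyama et al. (2021) exploit shifts that are assumed to be visible on every action. Lai (1987) and Atsidakou et al. (2023) use the rarity of small gaps under a prior in stationary problems, where it acts like the margin condition of Goldenshluger and Zeevi (2013). We know of no earlier bound below the square-root rate for GP bandits with arbitrary contexts and unknown change points.

We also borrow separate data sets from Auer (2002), pairwise consistency checks from Lepski (1990), sequential tests from Wald (1945), one predictor per candidate change point from Adams and MacKay (2007), and infrequent model updates from Abbasi-Yadkori et al. (2011).

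Section 2 states the model, and Section 3 describes the learners. Section 4 presents MTGP-SP and its regret bound. Section 5 gives lower bounds. All proofs are in the appendices.

## 2 The tactical layer as a regime-switching bandit

There are $N$ actions. In round $t\le T$, the agent sees a context $x_t$, chooses an action $a_t$, and observes
$$y_t=f_t(w_t)+\varepsilon_t,\qquad w_t=(a_t,x_t).$$
The noise variables are i.i.d. $\mathcal N(0,\sigma^2)$ and independent of the reward functions. The rounds are divided into consecutive regimes $\mathcal S_1,\dots,\mathcal S_\ell$. Regime $\mathcal S_j$ has first round $s_j$, length $n_j$ and reward function $f_t=f^{(j)}$. The regret is
$$R(T)=\sum_{t=1}^Tr_t,\qquad r_t=\max_af_t(a,x_t)-f_t(w_t).$$

**Assumption 1.** *The contexts and regimes are arbitrary, fixed in advance, and unknown. The functions $f^{(j)}$ are independent samples from $\mathcal{GP}(0,k)$. The kernel $k$ and the noise level $\sigma>0$ are known.*

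Independent sampling is the alternative hypothesis of CDP's test. Random contexts and change points that are independent of the functions and noise are covered by conditioning. CDP's setup also permits contexts that depend on past rewards. We exclude these, and Theorem 2(iii) shows that this is necessary to go below the square-root rate.

**Assumption 2.** *We have $k(w,w)\le1$. There is $\lambda\in(0,1]$ such that, for $f\sim\mathcal{GP}(0,k)$, all $x$ and all $a\ne a'$, both $f(a,x)$ and $f(a,x)-f(a',x)$ have variance at least $\lambda$.*

For CDP's kernel $k=\mathbf K^{\mathcal A}_{a,a'}k^{\mathcal X}(x,x')$ with nonzero stationary $k^{\mathcal X}$, such a $\lambda$ exists whenever $\mathbf K^{\mathcal A}$ is positive definite. The algorithm does not use $\lambda$. Unless stated otherwise, $C$ and $c$ are positive constants that depend only on $(\sigma,\lambda,N)$ and may change between lines.

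## 3 MTGP learners

### 3.1 Posteriors and information gain

For a data set $D$ with Gram matrix $\mathbf K$, rewards $\mathbf y$ and covariance vector $\mathbf k(w)$, write
$$\mu_D(w)=\mathbf k(w)^\top(\mathbf K+\sigma^2\mathbf I)^{-1}\mathbf y,\qquad v_D(w)=k(w,w)-\mathbf k(w)^\top(\mathbf K+\sigma^2\mathbf I)^{-1}\mathbf k(w),$$
and $\Gamma(D)=\frac12\log\det(\mathbf I+\sigma^{-2}\mathbf K)$. When $D$ consists of all observations in rounds $r,\dots,u-1$, we abbreviate $\mu_{r,u}=\mu_D(w_u)$ and $v_{r,u}=v_D(w_u)$.

Let $\gamma_n$ be the largest value of $\Gamma$ on points $(a_t,x_t)_{t\in I}$, over all choices of actions and all intervals $I$ of at most $n$ rounds. Thus $\gamma_T$ is CDP's information gain given the contexts. Define
$$\psi(n)=\gamma_n^{2/3}n^{1/3},\qquad\Psi=\sum_{j=1}^\ell\psi(n_j).$$

By Lemma 2, $\gamma_n$ is nondecreasing and subadditive, and $c\le\gamma_n\le Cn$. Hence $\gamma_n/n\le2\gamma_m/m$ for $m\le n$. Since $\psi(n)/n=(\gamma_n/n)^{2/3}$, it follows that
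$$\psi\Big(\sum_im_i\Big)\le2\sum_i\psi(m_i).\tag{2}$$
Hölder's inequality, with $\gamma_n\le\lceil n/m\rceil\gamma_m$ and $\psi(n)\le C\sqrt{n\gamma_n}$, gives
$$\Psi\le(2\ell\gamma_{\lceil T/\ell\rceil})^{2/3}T^{1/3}\qquad\text{and}\qquad\Psi\le C\sqrt{\ell T\gamma_T}.\tag{3}$$

### 3.2 Proposals and widths

Fix a horizon bound $\bar T\ge T$ and $\delta\in(0,1)$, and put $L=\log(30N\bar T^7/\delta)$.

A *learner* starts with an empty data set $D$ and keeps only the observations assigned to it. In round $t$ it computes
$$b(a)=\sqrt{2Lv_D(a,x_t)},\qquad\hat\Delta(a)=\max_{a'}\mu_D(a',x_t)-\mu_D(a,x_t).$$
Its *proposal* $\alpha$ maximises $b(a)$ among the actions with $\hat\Delta(a)\le2b(a)$. Its *width* is $\omega=b(\alpha)$. All ties are broken in a fixed order. The learner is *accurate* if $|f_t(a,x_t)-\mu_D(a,x_t)|\le b(a)$ for all $a$.

**Lemma 1.** *Let $\Delta(a)=\max_{a'}f_t(a',x_t)-f_t(a,x_t)$. An accurate learner satisfies $\Delta(\alpha)\le4\omega$ and, for every $a$,*
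$$\hat\Delta(a)\le2\Delta(a)+4\omega,\qquad\Delta(a)\le\tfrac32\hat\Delta(a)+2\omega.$$

Several learners are live at once. A live learner with proposal $\alpha$ and width $\omega$ is *admissible* if every live learner that started strictly later, with quantities $\hat\Delta'$ and $\omega'$, satisfies
$$\hat\Delta'(\alpha)\le8\omega+4\omega'.\tag{4}$$
The youngest live learner is always admissible. In the analysis, a learner is *fresh* if it started in the current regime.

## 4 MTGP-SP in nonstationary markets

Section 4.1 defines the algorithm. Sections 4.2–4.4 control its inference errors, detection delays and alarms. Section 4.5 states the regret bound.

### 4.1 The MTGP-SP algorithm

The algorithm has a parameter $H\ge1$ and $J=\lfloor\log_2\bar T\rfloor+2\le L$ slots. Each slot holds one learner with a *tolerance* $\eta\ge0$. Alarms may sound at the end of a round. Let $\tau(t)$ be the last round before $t$ with an alarm, or $0$ if there is none, and let $\nu(t)=t-\tau(t)$.

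**Probes** Slot $i\in\{1,\dots,J-1\}$ divides time into consecutive intervals of length $P=2^{i-1}$. At the first round $t$ of each interval, a new learner, called a *probe*, replaces the previous one. Its tolerance is
$$\eta=\begin{cases}0,&\nu(t)\le4P,\\ \min\{\nu(t)^{2/3},H\}/P,&\nu(t)>4P.\end{cases}\tag{5}$$
Its *candidates* are the rounds $s\ge1$ with $t-4P\le s\le t$.

**The LR test** Let $\varphi(\cdot\,;v)$ be the $\mathcal N(0,v)$ density. For $r\le s\le t$, put
$$p_r(s,t)=\prod_{u=s}^t\varphi(y_u-\mu_{r,u};\,\sigma^2+v_{r,u}).$$
The ratio $p_s(s,t)/p_r(s,t)$ is CDP's likelihood ratio for a shift at $s$. Round $s$ is permanently *dismissed* at the end of round $t\ge s$ if
$$p_r(s,t)\ge e^Lp_s(s,t)\quad\text{for some }r<s.\tag{6}$$
A probe is retired, and ceases to be live, once all its candidates are dismissed.

**The sentinel** Slot $0$ holds the *sentinel*, which is always live and has tolerance $0$. Let $U(s,t)$ be the set of rounds in $[s,t]$ whose observations were assigned to this slot. The *snapshot* $\hat D$ in force in round $t$ is the sentinel's data set at the start of round $\tau(t)+1$.

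A *reset alarm* sounds at the end of round $t$ if the sentinel was inadmissible in that round, or if some $s\in(\tau(t),t]$ satisfies
$$\sum_{u\in U(s,t)}\Big[(y_u-\mu_{\hat D}(w_u))^2-(y_u-\mu_{s,u})^2\Big]>(6+8\sigma^2)L.\tag{7}$$
A new sentinel then starts in round $t+1$. Otherwise, a *refresh alarm* sounds if
$$\sum_{u\in U(\tau(t)+1,t)}v_{\hat D}(w_u)\ge1.\tag{8}$$
A refresh alarm discards no data.

> **Algorithm 1 (MTGP-SP).** In each round $t$:
>
> 1. Start the probes that are due. Observe $x_t$ and compute proposals, widths and admissibility.
> 2. Draw a slot $\kappa_t$ uniformly and independently.
> 3. If its learner is live, is admissible and has $\omega\ge\eta$, play its proposal and assign $(w_t,y_t)$ to it. We say that this learner *samples*.
> 4. Otherwise, play the proposal of the admissible learner of smallest width, and assign the observation to no learner.
> 5. Apply (6), retire probes, and check for alarms.

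### 4.2 Inference error and the cost of a probe

A probe on an interval $I$ is *interior* to $\mathcal S_j$ if $\min I\in\mathcal S_j$ and $\min I-4|I|>s_j$. All its candidates are then false change points. For such a probe, define
$$V_I=\sum_{u\in\mathcal S_j\cap[\min I-4|I|,\ \max I]}v_{s_j,u}.$$
This measures the information near $I$ that is new relative to the whole regime so far.

**Proposition 1.** *There is an event $\mathcal E$ of probability at least $1-\delta/(2\bar T^2)$ on which the following hold.*

*(i) Every live fresh learner is accurate and admissible, and $r_t\le2\sqrt{2L}$ for all $t$.*

*(ii) No $s_j$ is dismissed during $\mathcal S_j$.*

*(iii) For every probe interior to $\mathcal S_j$, the squared widths at its samples in $\mathcal S_j$ sum to at most $CL^2(1+V_I)$.*

Part (iii) is the central estimate. The probe starts with no data, yet its cost is governed by what is new to the whole regime.

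### 4.3 Speed of detection

Let $\mathcal H_j$ be the $\sigma$-field generated by the reward functions, slots and noise of the first $j$ regimes. The next result replaces CDP's detectability assumption.

**Proposition 2.** *There is a constant $C_0$ such that, for every $j$ and $1\le P\le n_j$, some event $\mathcal Q_{j,P}\in\mathcal H_j$ satisfies*
$$\mathbb P[\mathcal Q_{j,P}\mid\mathcal H_{j-1}]\le C_0L\sqrt{\gamma_P/P},$$
*and on $\mathcal E\setminus\mathcal Q_{j,P}$ an alarm sounds in the first $P$ rounds of $\mathcal S_j$.*

### 4.4 Alarms within a regime

**Proposition 3.** *On $\mathcal E$, each regime $\mathcal S_j$ contains at most one reset alarm, and its total number of alarms is $K_j\le C\gamma_{n_j}$.*

### 4.5 Regret under regime shifts

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $n_*=\max_jn_j$. For every $H\ge1$, MTGP-SP satisfies*
$$\mathbb ER(T)\le CL^3\Big(\sum_{j=1}^\ell\gamma_{n_j}^{2/3}n_j^{1/3}+\frac TH\Big).\tag{9}$$
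*With probability at least $1-\delta$,*
$$R(T)\le CL^3\Big(\sum_{j=1}^\ell\gamma_{n_j}^{2/3}n_j^{1/3}+\frac TH+H+\sqrt{n_*\gamma_{n_*}}\Big).\tag{10}$$

Take $H=T$ in (9) and $H=\sqrt T$ in (10), and apply (3), to obtain the bounds of the introduction. Up to logarithms and constants, the second is never larger than (1). It is polynomially smaller whenever both $\ell$ and $T/(\ell\gamma_T)$ grow polynomially. Like (1), it has a version that is uniform in the horizon.

**Corollary 1.** *A doubling version of MTGP-SP satisfies, with probability at least $1-\delta$ and simultaneously for all $T\ge1$,*
$$R(T)\le C\log^4(2T/\delta)\big(\Psi+\sqrt{T\gamma_T}\big),$$
*where $\Psi$ and $\gamma_T$ refer to the first $T$ rounds.*

## 5 Lower bounds

This section uses standard change-of-measure arguments to check that Theorem 1 is sharp.

### 5.1 Known change points

Let $N=2$, let $\mathbf K^{\mathcal A}=\mathbf I$, and let $k^{\mathcal X}$ be the linear kernel on the unit sphere of $\mathbb R^{d+2}$. Then $\lambda=1$ and $\gamma_n\le(d+2)\log(1+n/\sigma^2)$.

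**Theorem 2.** *For this kernel, the following hold for every algorithm, even one that knows the change points. The constant $c$ depends only on $\sigma$.*

*(i) For any lengths $n_j\ge8d$, some fixed contexts give $\mathbb ER(T)\ge c\sum_jd^{2/3}n_j^{1/3}$.*

*(ii) For $\ell=1$ and $T\ge8d$, some fixed contexts give $\mathbb P[R(T)\ge c\sqrt{dT}]\ge c\sqrt{d/T}$.*

*(iii) Some rule that chooses contexts from past observations gives $\mathbb ER(T)\ge c\sum_j\sqrt{n_j}$.*

### 5.2 Unknown change points

**Theorem 3.** *Let $N\ge2$. Take any kernel and a constant context $x$ at which $(f(a,x))_a$ has nonsingular covariance. For some $c>0$ depending on this covariance and on $\sigma$, every algorithm satisfies the following.*

*(i) For each integer $1\le H\le T$, either $\mathbb P[R(T)\ge T/(16H)]\ge c$ with no shift, or $\mathbb P[R(T)\ge H]\ge c/\sqrt H$ for some placement of at most one shift.*

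*(ii) For $2\le\ell\le T$, some division into at most $\ell$ regimes gives $\mathbb ER(T)\ge c\,\ell^{2/3}T^{1/3}$.*

Theorem 2(i) matches the leading sum in Theorem 1 regime by regime, including the exponent of the information gain. For $\delta<c/\sqrt T$, Theorems 2(ii) and 3(i) account for the other terms of (10). Theorem 3(ii) shows that (9) is minimax optimal up to logarithms for nonsingular priors with polylogarithmic information gain, including the squared exponential MTGP.

## 6 Conclusion

With exogenous contexts, a regime of length $n$ costs $\tilde O(\gamma_n^{2/3}n^{1/3})$ in expectation, even when nothing is known about the shifts. High confidence adds one square-root term for the whole horizon.

We have not optimised the logarithmic factors, the dependence on $N$ and $\lambda$, or the polynomial running time. We also do not claim that the rate is sharp for each Matérn kernel. Recurring regimes and estimated hyper-parameters lie outside the analysis.

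## A Preliminary results

The first two lemmas are standard.

**Lemma 2.** *Let $\Sigma$ be the posterior covariance, given $D$, of the points of another data set $D'$. Then*
$$\tfrac12\log(1+\sigma^{-2}\operatorname{tr}\Sigma)\le\Gamma(D\cup D')-\Gamma(D)\le\Gamma(D').$$
*If these points are added one at a time, with posterior variances $v_i$ just before they are added, then $\sum_iv_i\le C(\Gamma(D\cup D')-\Gamma(D))$.*

*Proof.* By the Schur complement formula, the increment equals $\frac12\log\det(\mathbf I+\sigma^{-2}\Sigma)$. The matrix $\Sigma$ is positive semidefinite and dominated by the Gram matrix of $D'$, which gives both bounds. The increment also equals $\frac12\sum_i\log(1+v_i/\sigma^2)$, and $v_i\le1$. ∎

Consequently, for any learner, fresh or not,
$$\sum_{\text{its samples in }\mathcal S_j}\omega^2\le CL\gamma_{n_j},\qquad\text{and}\qquad\sum_{u=s_j}^{s_j+P-1}v_{s_j,u}\le C\gamma_P\quad(P\le n_j).\tag{11}$$

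**Lemma 3.** *Each of the following three inequalities fails with probability at most $e^{-L}$. Sums run over fixed finite ranges.*

*(i) If $d_u$ is predictable and $\varepsilon_u$ is conditionally $\mathcal N(0,\sigma^2)$, then $\sum d_u\varepsilon_u\le\frac14\sum d_u^2+2\sigma^2L$.*

*(ii) If $X_u\in[0,1]$ is adapted and $S$ is the sum of its conditional means, then $\sum X_u\le2S+L$ and $S\le2\sum X_u+2L$.*

*Proof.* Apply Markov's inequality to
$$\exp\Big(\sum\frac{d_u\varepsilon_u}{2\sigma^2}-\sum\frac{d_u^2}{8\sigma^2}\Big),\qquad\exp\Big(\sum X_u-2S\Big),\qquad\exp\Big(\frac S2-\sum X_u\Big).$$
Each has mean at most one. For the last two, use $e^x\le1+2x$ and $e^{-x}\le1-x/2$ on $[0,1]$. ∎

The next lemma says that a Bayesian predictor loses, against the true function, a log-likelihood at least proportional to the information it gains. Write $\Pi=\mathcal{GP}(0,k)$.

**Lemma 4.** *Let $f\sim\Pi$. Collect a data set $D$ of bounded size sequentially, with each point and the decision to stop determined by the earlier observations in $D$. Put*
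$$M=\int\prod_{(w,y)\in D}\frac{\varphi(y-h(w);\sigma^2)}{\varphi(y-f(w);\sigma^2)}\,\Pi(dh).$$
*Then $\mathbb E[M^{1/2}e^{\Gamma(D)/4}]\le1$.*

*Proof.* Rescale so that $\sigma=1$. Let $\mathbb E_0$ refer to the experiment with reward function zero. The experiment with function $h$ has relative density $\rho_h=\exp(\mathbf h^\top\mathbf y-|\mathbf h|^2/2)$, where $\mathbf h$ lists the values of $h$ at the sampled points. For $\theta>0$, Gaussian integration gives
$$Z_\theta:=\int\rho_{\sqrt\theta h}\,\Pi(dh)=\det(\mathbf I+\theta\mathbf K)^{-1/2}e^{q(\theta)/2},\qquad q(\theta)=\mathbf y^\top\theta\mathbf K(\mathbf I+\theta\mathbf K)^{-1}\mathbf y,$$
and
$$\int\rho_h^{1/2}\,\Pi(dh)=\det(\mathbf I+\mathbf K/2)^{-1/2}e^{q(1/2)/4}.$$
Each $Z_\theta$ is a mixture of densities, so $\mathbb E_0Z_\theta=1$. Since $M=Z_1/\rho_f$,
$$\mathbb E[M^{1/2}e^{\Gamma(D)/4}]=\mathbb E_0\Big[\det(\mathbf I+\mathbf K)^{-1/8}\det(\mathbf I+\mathbf K/2)^{-1/2}e^{(q(1)+q(1/2))/4}\Big].$$
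The function $q$ is concave, so $q(1)+q(1/2)\le2q(3/4)$. For $z\ge0$, the bound $\log(1+z)\ge z/(1+z/2)$ gives
$$(1+z)^{1/4}(1+z/2)\ge\big(1+\tfrac14\log(1+z)\big)(1+z/2)\ge1+3z/4.$$
Apply this to each eigenvalue of $\mathbf K$. The integrand is then at most $Z_{3/4}$, whose mean is one. ∎

## B Proofs

### B.1 Proof of Lemma 1

Every action has $b(a)\le\max\{\omega,\hat\Delta(a)/2\}$. Let $\mu^*=\max_a\mu_D(a,x_t)$. Accuracy gives $f_t(a,x_t)\le\mu^*+\omega$ for all $a$, and $f_t(a,x_t)\ge\mu^*-\omega$ at a maximiser of the posterior mean. Therefore
$$|\Delta(a)-\hat\Delta(a)|\le\omega+b(a)\le2\omega+\hat\Delta(a)/2.$$
This gives the two general inequalities. For the proposal, use $b(\alpha)=\omega$ and $\hat\Delta(\alpha)\le2\omega$. ∎

### B.2 Proof of Proposition 1

A GP confidence interval can fail if the sample points were selected using other data about the same function. We handle this by comparing each learner with an autonomous copy.

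**Ghost learners** Fix a slot $i$, a start $s'\in\mathcal S_j$, and a tolerance $\eta$ possible for that slot. The associated *ghost* starts empty at $s'$ and runs to the end of $\mathcal S_j$. Whenever $\kappa_u=i$ and its width is at least $\eta$, it records the reward $f^{(j)}(\alpha,x_u)+\varepsilon_u$ of its own proposal. It ignores admissibility and retirement.

There are at most $J\bar T^2\le2\bar T^3$ ghosts. Given the slots, a ghost's choices depend only on its own data. Its GP posterior is therefore the conditional law of $f^{(j)}$ given those data.

**The event $\mathcal E$** We intersect four families of inequalities. Each inequality fails with probability at most $e^{-L}$.

(E1) For each ghost, its data set $D$ at the start of each round, each $a$ and each $u\le T$,
$$(f^{(j)}(a,x_u)-\mu_D(a,x_u))^2\le2Lv_D(a,x_u).$$
Also, $(f^{(j)}(w_u)-\mu_{s_j,u})^2\le2Lv_{s_j,u}$ for $u\in\mathcal S_j$. Both are Gaussian tail bounds. The second uses the independence of the regimes: the posterior computed from $s_j$ is the law of $f^{(j)}$ given the whole observed history and $w_u$.

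(E2) For $t\in\mathcal S_j$ and $r<s_j$, we have $p_r(s_j,t)<e^Lp_{s_j}(s_j,t)$. The product $p_{s_j}$ consists of the true predictive densities. The ratio $p_r/p_{s_j}$ thus has mean one, and Markov's inequality applies.

(E3) For $s\le t$, consider these index sets $U$ and predictions $m_u$:

- $U=[s,t]$ and $m_u=\mu_{r,u}$, for any $r\le s$;
- $U=U(s,t)$ and $m_u=\mu_{s,u}$;
- $U=U(s,t)$ and $m_u=\mu_{\hat D}(w_u)$, with the snapshot in force at $u$.

With $A=\sum_{u\in U}(f_u(w_u)-m_u)^2$, we require
$$\tfrac12A-4\sigma^2L\le\sum_{u\in U}\big[(y_u-m_u)^2-\varepsilon_u^2\big]\le\tfrac32A+4\sigma^2L.$$
This is Lemma 3(i) with both signs, in a filtration that contains all reward functions and slots from the outset.

(E4) Fix a ghost with start $s'$, and rounds $s\le s'\le t$ in its regime. Write $f=f^{(j)}$. Let $D$ be its data after round $t$, and let $U$ be the corresponding set of rounds. Let $\tilde w_u$ be the ghost's point for $u\in U$ and the played point $w_u$ otherwise. Define
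$$\tilde M=\int\prod_{u=s}^t\frac{\varphi(f(\tilde w_u)+\varepsilon_u-h(\tilde w_u);\sigma^2)}{\varphi(\varepsilon_u;\sigma^2)}\,\Pi(dh).$$
We require
$$\Gamma(D)/2\le2L-\log\tilde M.\tag{12}$$

To bound the failure probability, let $\mathcal G$ be generated by all reward functions, all slots, $U$ and $(\varepsilon_u)_{u\in U}$. For a fixed set $U_0$, the event $\{U=U_0\}$ does not depend on the noise outside $U_0$. Given $\mathcal G$, the remaining noise variables are therefore i.i.d. $\mathcal N(0,\sigma^2)$.

Each $w_u$ is determined by $\mathcal G$ and earlier noise. Integrating backwards in time, each factor with $u\notin U$ has conditional mean one. Hence $\mathbb E[\tilde M\mid\mathcal G]=M$, with $M$ as in Lemma 4. Jensen's inequality and Lemma 4, applied given the slots, yield $\mathbb E[\tilde M^{1/2}e^{\Gamma(D)/4}]\le1$. Markov's inequality gives (12).

There are at most $12N\bar T^5$ inequalities in total, so $\mathbb P[\mathcal E^c]\le\delta/(2\bar T^2)$. We now work on $\mathcal E$.

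**Parts (i) and (ii)** We show by induction on time that every live fresh learner has the same data as its ghost. Suppose this holds at the start of a round. All these learners are then accurate by (E1). Any learner younger than a fresh learner is fresh, so Lemma 1 gives (4). Thus each live fresh learner is admissible and samples exactly when its ghost does, which completes the induction.

Applying (E1) to empty data sets gives $r_t\le2\sqrt{2L}$. Part (ii) is (E2).

**Part (iii)** Every squared width is at most $2L$, so we may assume that the probe samples at least twice in $\mathcal S_j$. Let $t+1$ be its last such round, and let $D$ be its data after round $t$. Some candidate $s$ is undismissed at the end of round $t$. Since the probe is interior, $s>s_j$, and therefore
$$p_{s_j}(s,t)<e^Lp_s(s,t).$$

Put $p_*=\prod_{u=s}^t\varphi(\varepsilon_u;\sigma^2)$. The probe agrees with its ghost, so $\tilde w_u=w_u$ throughout $[s,t]$. The chain rule for Gaussian densities gives $\tilde M=p_s(s,t)/p_*$. By (12),
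$$\Gamma(D)/2\le3L+\log\frac{p_*}{p_{s_j}(s,t)}.$$
Using $\log(1+z)\le z$, then (E3) and (E1), we obtain
$$\log\frac{p_*}{p_{s_j}(s,t)}\le\frac1{2\sigma^2}\sum_{u=s}^t\big[v_{s_j,u}+(y_u-\mu_{s_j,u})^2-\varepsilon_u^2\big]\le\frac{1+3L}{2\sigma^2}V_I+2L.$$
So $\Gamma(D)\le CL(1+V_I)$. By Lemma 2, the squared widths sum to at most $2L(C\Gamma(D)+1)\le CL^2(1+V_I)$. ∎

### B.3 Proof of Proposition 2

Let $\hat D$ be the snapshot in force at $s_j$, which is $\mathcal H_{j-1}$-measurable. Let $U$ consist of the rounds with $\kappa_u=0$ among the first $P$ rounds of $\mathcal S_j$. Put
$$d_u=\min_a|f^{(j)}(a,x_u)-\mu_{\hat D}(a,x_u)|.$$

Suppose that $\mathcal E$ holds and no alarm sounds in these $P$ rounds. The sentinel is then admissible throughout, so it samples exactly on $U$, and its snapshot is unchanged. Inequality (7) fails for $s=s_j$. By (E3), (E1) and (11),
$$\sum_{u\in U}d_u^2\le CL+3\sum_{u\in U}(f^{(j)}(w_u)-\mu_{s_j,u})^2\le\Theta,$$
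where $\Theta=CL\gamma_P\ge1$ for a large enough constant. Define $\mathcal Q_{j,P}=\{\sum_{u\in U}d_u^2\le\Theta\}$. This event does not involve the actions played in $\mathcal S_j$.

Condition on $\mathcal H_{j-1}$ and $U$. The function $f^{(j)}$ still has law $\Pi$, so Assumption 2 gives $\mathbb P[d_u\le z]\le Nz/\sqrt\lambda$. If $U$ is nonempty, then on $\mathcal Q_{j,P}$ at least half its rounds have $d_u^2\le2\Theta/|U|$. By Markov's inequality, the conditional probability of $\mathcal Q_{j,P}$ is at most
$$4N\sqrt{\frac{\Theta}{\lambda(|U|+1)}}.$$
This bound is trivial if $U$ is empty. Finally, $|U|$ is binomial with parameters $P$ and $1/J$, so $\mathbb E[1/(|U|+1)]\le J/P$. Jensen's inequality and $J\le L$ finish the proof. ∎

### B.4 Proof of Proposition 3

A fresh sentinel is admissible, and its snapshot is a data set of its ghost. The sum in (8) is below $2$, because it was below $1$ one round earlier. By (E1), the snapshot's squared errors on $U(\tau(t)+1,t)$ sum to at most $4L$. By (E3), the left side of (7) is at most $6L+8\sigma^2L$. So a fresh sentinel is never reset. Thus $\mathcal S_j$ contains at most one reset and involves at most two sentinels.

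Consider a refresh alarm whose preceding alarm is also in $\mathcal S_j$. By (8) and Lemma 2, the sentinel's $\Gamma(D)$ grows by at least $\frac12\log(1+\sigma^{-2})$ between them. For each sentinel, the total growth during $\mathcal S_j$ is at most $\gamma_{n_j}$. Hence
$$K_j\le2+4\gamma_{n_j}/\log(1+\sigma^{-2})\le C\gamma_{n_j}.\qquad∎$$

### B.5 Proof of Theorem 1

Pathwise bounds below are on $\mathcal E$. Steps 2 and 6 exclude two further events of small probability. The first two rounds of each regime cost at most $CL\psi(n_j)$, and we set them aside.

**Step 1: a reference probe.** For $t\in\mathcal S_j$ with $t\ge s_j+2$, let $P$ be the power of two with $2P\le t-s_j<4P$. The *reference probe* is the probe of length $P$ whose interval $I$ contains $t$. It satisfies
$$s_j+P<\min I<s_j+4P.\tag{13}$$
It is therefore fresh and has $s_j$ as a candidate. By Proposition 1, it is live, accurate and admissible. Let $\omega_t'$ be its width and $\eta_t$ its tolerance. Each regime has at most three reference probes of each length.

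Let $\omega$ be the width of the learner whose proposal is played. If that learner is fresh, then $r_t\le4\omega$. Otherwise it is older than the reference probe, so (4) and Lemma 1 give $r_t\le12\omega+8\omega'_t$. If no learner samples, then $\omega\le\omega'_t$. Let $\bar\omega_t$ be the width of the sampling learner, or $0$ if there is none. In every case,
$$r_t\le20\max\big\{\bar\omega_t,\ \omega_t'\mathbf 1\{\omega'_t\ge\eta_t\},\ \eta_t\big\}.\tag{14}$$

**Step 2: widths of reference probes.** Put $z_t=(\omega_t')^2/(2L)\in[0,1]$ if the reference probe is live, is admissible and has $\omega_t'\ge\eta_t$. Put $z_t=0$ otherwise. This number is determined before $\kappa_t$ is drawn. Let $\chi_t$ indicate that the reference probe's slot is drawn.

By Lemma 3(ii), outside an event of probability $Te^{-L}$, every regime satisfies
$$\sum_{t\in\mathcal S_j}z_t\le2J\Big(\sum_{t\in\mathcal S_j}z_t\chi_t+L\Big).$$
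When $z_t\chi_t>0$, the reference probe samples. Applying (11) to the at most $3J$ reference probes gives $\sum z_t\chi_t\le CJ\gamma_{n_j}$. Hence
$$\sum_{t\in\mathcal S_j}(\omega'_t)^2\mathbf 1\{\omega'_t\ge\eta_t\}\le CL^3\gamma_{n_j}.\tag{15}$$

**Step 3: widths of sampling learners.** Call a probe *routine* in $\mathcal S_j$ if it is interior, has positive tolerance, and has $V_I\le1$. We first treat all other learners that sample in $\mathcal S_j$.

There are at most two sentinels, and at most five non-interior probes of each length meet $\mathcal S_j$. These are covered by (11).

Now fix a length $P$. Each round contributes to $V_I$ for at most five interior probes, so $\sum_IV_I\le C\gamma_{n_j}$ by (11). An interior probe with zero tolerance starts within $4P$ rounds after an alarm in $\mathcal S_j$, so there are at most $4K_j$ such probes. By Proposition 3, the sum of $1+V_I$ over non-routine interior probes of length $P$ is at most $C\gamma_{n_j}$. Proposition 1(iii) and a sum over lengths give
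$$\sum_{t\in\mathcal S_j:\ \text{non-routine sample}}\bar\omega_t^2\le CL^3\gamma_{n_j}.\tag{16}$$

A routine probe samples only when $\omega\ge\eta$. By Proposition 1(iii), its widths sum to at most $CL^2/\eta$. No alarm sounded in the $P$ rounds before its start, so (5) gives
$$\frac1\eta\le\sum_{u=\min I-P}^{\min I-1}\Big(\nu(u)^{-2/3}+\frac1H\Big).$$
For a fixed length, these ranges are disjoint subsets of $\mathcal S_j$. The alarms cut $\mathcal S_j$ into at most $K_j+1$ pieces, and the $i$-th round of a piece has $\nu(u)\ge i$. Thus
$$\sum_{u\in\mathcal S_j}\nu(u)^{-2/3}\le3(K_j+1)^{2/3}n_j^{1/3}\le C\psi(n_j).$$
Summing over lengths,
$$\sum_{t\in\mathcal S_j:\ \text{routine sample}}\bar\omega_t\le CL^3\big(\psi(n_j)+n_j/H\big).\tag{17}$$

**Step 4: the cost of learning.** Consider the rounds in $\mathcal S_j$ where the maximum in (14) is attained by a term counted in (15) or (16). Their squared regrets sum to at most the deterministic number $Q_j=CL^3\gamma_{n_j}$.

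Put $\epsilon_j=(Q_j/n_j)^{1/3}$. Let $X_j$ count the rounds of $\mathcal S_j$ in which two distinct actions have mean rewards within $\epsilon_j$ of each other. The contexts are fixed, so Assumption 2 gives $\mathbb E[X_j\mid\mathcal H_{j-1}]\le C\epsilon_jn_j$.

Every round with $0<r_t\le\epsilon_j$ is counted in $X_j$, and $r_t\le r_t^2/\epsilon_j$ in all other rounds. With the Cauchy–Schwarz inequality, this bounds the regret of the rounds under consideration by
$$Y_j=\min\big\{\sqrt{n_jQ_j},\ \epsilon_jX_j+Q_j/\epsilon_j\big\},\qquad\mathbb E[Y_j\mid\mathcal H_{j-1}]\le CL^2\psi(n_j).\tag{18}$$

**Step 5: the cost of delay.** The rounds with positive regret that are not covered by (17) or Step 4 have $0<r_t\le20\eta_t$. Let $P$ be the reference length of such a round. By (5) and (13), no alarm sounded in the first $P$ rounds of $\mathcal S_j$, so $\mathcal Q_{j,P}$ holds.

Write $\nu_j=\nu(s_j)$, which is $\mathcal H_{j-1}$-measurable. Then $\nu(\min I)\le\nu_j+4P$. At most $2P$ rounds have reference length $P$, and each costs at most $2\sqrt{2L}$. These rounds therefore cost at most
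$$Z_j=40\sqrt L\sum_P\mathbf 1_{\mathcal Q_{j,P}}\min\big\{P,\ (\nu_j+4P)^{2/3},\ H\big\},$$
where $P$ runs over powers of two up to $n_j$. Proposition 2 and geometric summation give
$$\begin{aligned}\mathbb E[Z_j\mid\mathcal H_{j-1}]&\le CL^{3/2}\sqrt{\gamma_{n_j}}\sum_P\Big(\min\big\{P^{1/2},\nu_j^{2/3}P^{-1/2}\big\}+P^{1/6}\Big)\\&\le CL^{3/2}\sqrt{\gamma_{n_j}}\big(\nu_j^{1/3}+n_j^{1/6}\big)\\&\le CL^{3/2}\big(\psi(n_j)+\psi(\nu_j)\big).\end{aligned}\tag{19}$$
The last line uses $\gamma_n\ge c$ and the monotonicity of $\gamma_n$.

**Step 6: missed shifts.** Call regime $j$ *long* if $C_0L\sqrt{\gamma_{n_j}/n_j}\le1/3$. Any other regime has $n_j\le CL^2\gamma_{n_j}$, so its whole regret is at most $2\sqrt{2L}\,n_j\le CL^2\psi(n_j)$.

List the long regimes in order. By Proposition 2, the events $\mathcal Q_{j,n_j}$ all hold for $\lceil L\rceil$ given consecutive members of the list with probability at most $e^{-L}$. Outside an event of probability $Te^{-L}$, every such run therefore contains an alarm.

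Let $\mathcal I_j$ be the set of $i\le j$ such that no regime strictly between $i$ and $j$ contains an alarm. Then $\nu_j\le\sum_{i\in\mathcal I_j}n_i$. Each $i$ belongs to $\mathcal I_j$ for at most $\lceil L\rceil+1$ long regimes $j$. By (2),
$$\sum_{j\text{ long}}\psi(\nu_j)\le CL\Psi.\tag{20}$$

**Step 7: conclusion.** Let $\mathcal E'$ be $\mathcal E$ without the exceptional events of Steps 2 and 6. The choice of $L$ gives $\mathbb P[\mathcal E'^c]+e^{-L}\le\delta/\bar T^2$. Put
$$W=\sum_{j\text{ long}}(Y_j+Z_j),\qquad S=\sum_{j\text{ long}}\mathbb E[Y_j+Z_j\mid\mathcal H_{j-1}].$$
On $\mathcal E'$, (14)–(20) give
$$R(T)\le CL^3(\Psi+T/H)+W,\qquad S\le CL^3\Psi.$$

On the whole probability space, (18) and (19) give $S\le CL^2T^2$. Hence $\mathbb EW=\mathbb ES\le CL^3\Psi$. Also $\mathbb ER(T)^2\le4NT^2$, because $r_t\le2\max_a|f_t(a,x_t)|$. By the Cauchy–Schwarz inequality, $\mathbb E[R(T)\mathbf 1_{\mathcal E'^c}]\le2\sqrt N$. This proves (9).

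Finally, $Y_j+Z_j$ is $\mathcal H_j$-measurable and lies in $[0,b_*]$, where $b_*=CL^{3/2}(H+\sqrt{n_*\gamma_{n_*}})$. Lemma 3(ii) gives $W\le2S+b_*L$ except with probability $e^{-L}$. This proves (10). ∎

### B.6 Proof of Corollary 1

For each $i\ge0$, run a new copy of the algorithm on rounds $2^i,\dots,2^{i+1}-1$, with $\bar T=2^i$, $H=2^{i/2}$ and confidence parameter $\delta4^{-i}/2$. Apply (10) to each of the $2^i$ prefixes of this block. The failure probabilities sum to at most $\delta$.

A horizon $T$ meets at most $1+\log_2T$ blocks. By monotonicity of the information gain, each contributes at most $C\log^3(2T/\delta)(\Psi+\sqrt{T\gamma_T})$. ∎

### B.7 Proof of Theorem 2

It suffices to treat one regime, because earlier regimes supply only independent randomness. Write $f(a,x)=\langle\theta_a,x\rangle$, with independent standard Gaussian vectors $\theta_1,\theta_2$. For $\epsilon\le1/2$, consider the contexts
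$$x=\big(\sqrt{1-\epsilon^2}\cos\phi,\ \sqrt{1-\epsilon^2}\sin\phi,\ \epsilon\,\mathbf e_i\big),\qquad i=1,\dots,d.$$
At such a context, $f(1,x)-f(2,x)=G(\phi)-\epsilon z_i$. Here $z_i=\theta_{2,i+2}-\theta_{1,i+2}$, and $G(\phi)=\rho\sin(\phi^*-\phi)$, with $\rho\ge0$, depends only on the first two coordinates of $\theta_1,\theta_2$. Present angles $\phi_1,\dots,\phi_m$ in order, each with all $d$ indices.

**A two-point bound** Condition on $G$. Suppose that $G(\phi_u)\ge0$ for all $u\le m'$, and that $G(\phi_u)\le\epsilon$ for $h\ge\epsilon^{-2}/7$ of these values of $u$. We claim that the conditional expected regret is at least $cd/\epsilon$.

Fix $i$ and a parameter $\theta$ with $|\theta_{1,i+2}|\le1$ and $z_i\in[-2,-1]$. Obtain $\theta'$ by adding $4$ to $\theta_{2,i+2}$. Let $X$ count the plays of action 2 with index $i$ in the first $m'd$ rounds. Under $\theta$, each such play costs at least $\epsilon$. Under $\theta'$, action 1 costs at least $\epsilon$ in $h$ of the rounds with index $i$.

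Let $c_1=\min\{1/56,\sigma^2/64\}$. If $\mathbb E_\theta X>c_1\epsilon^{-2}$, the expected regret at index $i$ under $\theta$ is at least $c_1/\epsilon$. Otherwise $\mathbb P_\theta[X\ge h/2]\le1/4$, and the Kullback–Leibler divergence between the two laws of these rounds is $8\epsilon^2\mathbb E_\theta X/\sigma^2\le1/8$. Pinsker's inequality gives $\mathbb P_{\theta'}[X<h/2]\ge1/2$. The expected regret at index $i$ under $\theta'$ is then at least $\epsilon h/4$.

In both cases the two expected regrets sum to at least $c/\epsilon$. The prior density of $(\theta_{1,i+2},\theta_{2,i+2})$ is bounded below at both parameters. Integrating and summing over $i$ proves the claim.

**Part (i)** Take $m=\lfloor n_j/d\rfloor\ge8$, $\epsilon=m^{-1/3}$ and $\phi_u=\pi u/m$. With probability at least $c$, we have $\rho\le1$ and $\phi^*\in[1,\pi]$. Then $G\ge0$ on $[0,\phi^*]$, and $G\le\epsilon$ on $[\phi^*-\epsilon,\phi^*]$. The latter interval contains at least $\lfloor\epsilon^{-2}/\pi\rfloor\ge\epsilon^{-2}/7$ of the angles. The claim gives expected regret at least $cdm^{1/3}\ge cd^{2/3}n_j^{1/3}$.

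**Part (ii)** Take $m=\lfloor T/d\rfloor$, $\epsilon=m^{-1/2}$ and $\phi_u=0$. The event $0\le G(0)\le\epsilon$ has probability at least $c\epsilon$. Given this event, the regret of the first $md$ rounds has mean at least $cd/\epsilon$. It is also at most $\epsilon^{-1}\sum_i(1+|z_i|)$, so its second moment is at most $C(d/\epsilon)^2$. The Paley–Zygmund inequality gives the result.

**Part (iii)** Choose $x_t$ orthogonal to the posterior mean of $\theta_1-\theta_2$. After $u$ observations in the regime, the posterior precision of $(\theta_1,\theta_2)$ is at most $(1+u/\sigma^2)\mathbf I$. The gap at $x_t$ is thus a centred Gaussian with variance at least $2/(1+u/\sigma^2)$. Either action has conditional expected regret at least $c/\sqrt{1+u}$. Sum over $u<n_j$. ∎

### B.8 Proof of Theorem 3

We adapt the window argument of Garivier and Moulines (2008). Take $M$ consecutive windows of length $H$. Let $\theta$ be the initial vector of mean rewards. Under $\mathbb P_0$ there is no shift. Under $\mathbb P_i$, an independent vector $\theta'$ takes over at the start of window $i$.

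Fix $\theta$ in the set $\mathcal B=\{\theta_1\in[0,1],\ \theta_a\le-1\text{ for }a\ge2\}$. Let $q_i(\theta)$ be the probability under $\mathbb P_0$, given $\theta$, that an action other than 1 is played in window $i$. There are two cases.

**Case 1: $\sum_iq_i(\theta)>M/4$.** The number of windows with such a play is at most $M$, so it is at least $M/8$ with probability at least $1/8$. Each such window costs at least $1$. Hence $\mathbb P_0[R\ge M/8\mid\theta]\ge1/8$.

**Case 2: $\sum_iq_i(\theta)\le M/4$.** By nonsingularity, the event
$$|\theta_1'-\theta_1|\le\sigma/\sqrt H,\qquad\theta_2'\ge\theta_1'+1$$
has probability at least $c/\sqrt H$. On this event, the laws of $H$ rewards of action 1 under $\theta$ and $\theta'$ are within total variation $1/2$, by Pinsker's inequality.

Whether only action 1 is played in window $i$ is determined by these rewards, the earlier history and the algorithm's randomness. Under $\mathbb P_i$ this therefore happens with probability at least $1/2-q_i(\theta)$, and it costs at least $H$. Thus
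$$\frac1M\sum_{i=1}^M\mathbb P_i[R\ge H\mid\theta]\ge\frac c{\sqrt H}.$$

One of the two cases covers at least half the prior mass of $\mathcal B$. Taking $M=\lfloor T/H\rfloor$ proves (i).

For (ii), use $\lfloor\ell/2\rfloor$ blocks of length $n=\lfloor T/\lfloor\ell/2\rfloor\rfloor$, each beginning with a new regime. Leftover rounds extend the last regime. In each block take $M=\lfloor n^{1/3}\rfloor$ and $H=M^2$. Independently across blocks, choose $\mathbb P_0$ with probability $1/2$ and a uniformly random $\mathbb P_i$ otherwise.

By the two cases, each block has conditional expected regret at least $c\min\{M,\sqrt H\}\ge cn^{1/3}$. The total is at least $c\,\ell^{2/3}T^{1/3}$, and some fixed choice of change points attains at least this average. ∎

## References

Abbasi-Yadkori, Y., Pál, D., Szepesvári, C., 2011. Improved algorithms for linear stochastic bandits. NeurIPS.

Adams, R.P., MacKay, D.J.C., 2007. Bayesian online changepoint detection. arXiv:0710.3742.

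Atsidakou, A., Kveton, B., Katariya, S., Caramanis, C., Sanghavi, S., 2023. Finite-time logarithmic Bayes regret upper bounds. arXiv:2306.09136.

Auer, P., 2002. Using confidence bounds for exploitation-exploration trade-offs. Journal of Machine Learning Research 3.

Auer, P., Gajane, P., Ortner, R., 2019. Adaptively tracking the best bandit arm with an unknown number of distribution changes. COLT.

Bogunovic, I., Scarlett, J., Cevher, V., 2016. Time-varying Gaussian process bandit optimization. AISTATS.

Cai, X., Scarlett, J., 2025. Lower bounds for time-varying kernelized bandits. AISTATS.

Cartea, Á., Drissi, F., Palmari, G., 2025. Multi-task Gaussian processes for tactical execution under regime shifts. Working paper, version of December 23.

Chen, Y., Lee, C.-W., Luo, H., Wei, C.-Y., 2019. A new algorithm for non-stationary contextual bandits: Efficient, optimal, and parameter-free. COLT.

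Garivier, A., Moulines, E., 2008. On upper-confidence bound policies for non-stationary bandit problems. arXiv:0805.3415.

Gerogiannis, A., Huang, Y.-H., Bose, S., Veeravalli, V.V., 2026. Detection augmented learning in non-stationary bandit environments. arXiv:2610.25782.

Goldenshluger, A., Zeevi, A., 2013. A linear response bandit problem. Stochastic Systems 3.

Hong, K., Li, Y., Tewari, A., 2023. An optimization-based algorithm for non-stationary kernel bandits without prior knowledge. AISTATS.

Komiyama, J., Fouché, E., Honda, J., 2021. Finite-time analysis of globally nonstationary multi-armed bandits. arXiv:2107.11419.

Krause, A., Ong, C., 2011. Contextual Gaussian process bandit optimization. NeurIPS.

Lai, T.L., 1987. Adaptive treatment allocation and the multi-armed bandit problem. Annals of Statistics 15.

Lepski, O.V., 1990. On a problem of adaptive estimation in Gaussian white noise. Theory of Probability and Its Applications 35.

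Mellor, J., Shapiro, J., 2013. Thompson sampling in switching environments with Bayesian online change detection. AISTATS.

Min, S., Russo, D., 2023. An information-theoretic analysis of nonstationary bandit learning. arXiv:2302.04452.

Mukherjee, S., Maillard, O.-A., 2019. Distribution-dependent and time-uniform bounds for piecewise i.i.d. bandits. Preprint.

Srinivas, N., Krause, A., Kakade, S.M., Seeger, M., 2010. Gaussian process optimization in the bandit setting: No regret and experimental design. ICML.

Wald, A., 1945. Sequential tests of statistical hypotheses. Annals of Mathematical Statistics 16.

Wei, C.-Y., Luo, H., 2021. Non-stationary reinforcement learning without prior knowledge: An optimal black-box approach. COLT.
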